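# A Tight Reduction from Inventory Replenishment with Substitution to the Fixed Cost Assortment Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a retailer who continually reorders a line of substitutable products to maximize long-run average profit. Customers arrive as a Poisson process and follow any regular choice model, a class that contains all random utility models. Unmet demand is lost, and each product has a linear holding cost, a setup cost and a deterministic lead time. We show that one instance of the static fixed cost assortment problem, with fixed costs given in closed form, bounds the profit of every adaptive ordering and display policy. A $\delta$-approximate solution of this instance yields a simple policy that earns at least $\frac{\delta}{2(1+\kappa)}$ of the optimal profit net of all costs. Here $\kappa$ is a normalized lead time, at most twice the largest ratio of the cost of holding a unit for one lead time to its margin. For every $\kappa\ge0$, certifying a constant better than $\frac1{2(1+\kappa)}$ over all regular models requires exponentially many queries to an exact fixed cost solver and to the purchase probabilities. We also obtain the factor $\frac{(1-\epsilon)\delta}{12+18\kappa}$ under a shared space constraint, provided that each product's break-even batch fits on the shelf.

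## 1 Introduction

Assortment models often charge a fixed cost for each offered product. The charge stands in for the expense of keeping the product in stock, and it leads to a static problem that can be solved or approximated under several popular choice models. Feldman and Paul (2019) showed that this problem is also useful as a subroutine. Under any random utility maximization (RUM) model, an exact algorithm for it gives a constant factor approximation for the space constrained assortment problem.

The costs that a retailer actually pays are not fixed. She pays for each order and for each unit on the shelf, and she waits for deliveries. When a product runs out, some of its customers buy other products, which then run out sooner. She can exploit these effects by delaying an order, or by withholding one product to clear another. Her real problem is a stochastic control problem whose state records the stock and outstanding orders of every product. Lost sales and lead times make this problem difficult even for one product.

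This paper asks how much of the real problem the fixed cost problem captures. The main obstacle is that profit is a difference between revenue and cost. A small relative error in either can erase the profit, so the usual fluid bounds give no multiplicative guarantee. One might instead insert each product's economic order quantity (EOQ) profit into a static assortment problem. The result is nonlinear in the purchase probabilities, and it is not an upper bound. As we show, an adaptive retailer can earn almost twice as much.

**Contributions.** Throughout, arrivals are Poisson, the choice model is regular, holding costs are linear and lead times are deterministic. We find that the right fixed cost for a product is its margin times its *break-even demand rate*. If $\mathrm{OPT}_f$ is the value of the resulting fixed cost problem and $\mathrm{OPT}$ is the optimal long-run profit, then
$$\frac{\mathrm{OPT}_f}{2(1+\kappa)}\le \mathrm{OPT}\le \mathrm{OPT}_f .$$
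The lower bound is achieved by stocking an optimal fixed cost assortment, displaying everything on hand, and reordering each product when it runs out (Theorem 2.7). The factor does not depend on the number of products, the volume of demand or the spread of prices, and it holds for setup costs of any size.

The parameter $\kappa$ is small in ordinary retail settings. Suppose that annual holding cost is a quarter of the purchase cost, the margin is half of the purchase cost, and deliveries take two weeks. Then $\kappa<0.04$ and the factor exceeds $0.48$. Known fixed cost algorithms make the result polynomial-time under the multinomial logit (MNL) model and under the linear utility model of vertical differentiation. To our knowledge, no multiplicative profit guarantee was known for this replenishment problem, even under MNL.

We give two extensions. For arbitrarily long lead times, a second policy loses only a factor logarithmic in the ratio of the assortment's gross margin to its fixed cost objective (Theorem 2.9). For a shared shelf on which each break-even batch fits, we obtain the factor $\frac{(1-\epsilon)\delta}{12+18\kappa}$, even against policies that reallocate space over time (Theorem 3.3).

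Last, we show that the reduction is tight. For every $\kappa$, no algorithm with subexponentially many queries to a fixed cost solver and to the purchase probabilities can certify a constant better than $\frac1{2(1+\kappa)}$ on all regular models (Theorem 4.6). We do not claim this query bound for RUM models. For those models we show that, with zero lead times, the worst-case gain from varying the assortment over time is exactly a factor of two (Corollary 4.7).

**Literature Review.** Kunnumkal et al. (2009) give a polynomial-time approximation scheme for the fixed cost problem under MNL, and Leitner et al. (2021) give an exact method. Honhon et al. (2012), Pan and Honhon (2012) and Feldman and Paul (2019) solve the problem under structured ranking-based models. Van Ryzin and Mahajan (1999) and Cachon et al. (2005) put concave inventory costs into static assortment models, in which customers do not react to stockouts.

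Algorithmic work on stockout-based substitution mostly follows Mahajan and van Ryzin (2001) in allowing a single order. Multiplicative guarantees for revenue under a capacity constraint appear in Goyal et al. (2016), Aouad et al. (2018, 2019) and Sun et al. (2024). The closest work in this line is Feldman et al. (2026), who reduce that problem to cardinality constrained assortment optimization under any regular model. For revenue net of stocking costs, Zhang et al. (2025) obtain additive guarantees. None of these models has replenishment.

Kök and Fisher (2007) and Nagarajan and Rajagopalan (2008) study replenishment with substitution through heuristics and structured special cases. For a single product, Hu (2026) gives constant factor cost guarantees with lost sales and lead times. Our policy for long lead times is a constant-order policy, as in Reiman (2004) and Goldberg et al. (2016).

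Our upper bound uses a separable value function, a standard tool for coupled dynamic programs (Adelman and Mersereau 2008). Kunnumkal and Topaloglu (2010) likewise meet fixed cost subproblems when decomposing network revenue management. We price space with a Lagrange multiplier, following Feldman and Paul (2019). A fixed cost solver is a form of demand oracle. Badanidiyuru et al. (2012) use such oracles for budgeted maximization and prove query lower bounds by hiding a random set, a method that we also use.

### 1.1 Organization

Section 2 defines the two problems and proves the reduction. Section 3 adds a space constraint. Section 4 proves the matching lower bound, and Section 5 concludes. Two proofs are deferred to Appendix A.

## 2 The Replenishment and Fixed Cost Assortment Problems

Let $N=\{1,\dots,n\}$ be the set of products. Customers arrive as a Poisson process of rate $\Lambda$. A customer offered $S\subseteq N$ buys one unit of $j\in S$ with probability $\Pr_j(S)$, independently of the past. We write $\lambda_j(S)=\Lambda\Pr_j(S)$, with $\lambda_j(S)=0$ for $j\notin S$. Our only assumption on choice is regularity, which every RUM model satisfies.

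**Assumption 2.1.** *If $j\in S\subseteq S'$, then $\lambda_j(S)\ge\lambda_j(S')$.*

A sale of product $j$ earns the margin $r_j>0$, its price less its purchase cost. Each unit on hand costs $h_j>0$ per unit of time. An order of any size costs $K_j\ge0$ and arrives after $L_j\ge0$ units of time. We let $I_j$ be the stock on hand. The *position* of $j$ is $I_j$ plus the number of units on order. The system starts empty, and stock leaves only through sales.

A policy decides when and how much to order. At each time $s$ it also chooses which set $S_s$ of on-hand products to offer. It may be randomized and may use the whole past, and it places finitely many orders in finite time. Simultaneous events are processed one at a time. Let $\Pi(t)$ be the margins earned by time $t$, less holding and setup costs. The **replenishment problem** is
$$\mathrm{OPT}=\sup_{\text{policies}}\ \limsup_{t\to\infty}\frac{\mathbb E\,\Pi(t)}{t}.$$
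All of our performance guarantees also hold with the lower limit.

For each product, define
$$q_j=\Big\lfloor \frac{2K_j}{r_j}\Big\rfloor+1,\qquad \mu_j=\frac{h_jq_j(q_j+1)}{2(r_jq_j-K_j)},\qquad b_j=\frac{r_j\mu_j}{h_j},\qquad \tau_j=\frac{q_j}{\mu_j}.\tag{1}$$
A batch of $q_j$ units sold at rate $\mu_j$ exactly covers its setup and expected holding costs, and it lasts $\tau_j$ on average. We call $q_j$ the *break-even batch* and $\mu_j$ the *break-even rate*. Since $q_j-1\le 2K_j/r_j<q_j$, we have $q_j\le b_j<q_j+1$. Hence $r_j/(2h_j)<\tau_j\le r_j/h_j$. The normalized lead time is
$$\kappa=\max_j\frac{L_j}{\tau_j}\le 2\max_j\frac{h_jL_j}{r_j}.$$

The **fixed cost assortment problem** is to maximize $\sum_{j\in S}(r_j\lambda_j(S)-f_j)$ over $S\subseteq N$. We use the fixed costs $f_j=r_j\mu_j$, which give
$$\mathrm{OPT}_f=\max_{S\subseteq N}F(S),\qquad F(S)=\sum_{j\in S}r_j\big(\lambda_j(S)-\mu_j\big).\tag{2}$$
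To *prune* $S$ is to delete the products whose terms in this sum are not positive. By regularity, the remaining terms do not decrease. The pruned set therefore has only positive terms, and its value is at least $\sum_{j\in S}r_j(\lambda_j(S)-\mu_j)^+$.

### 2.1 Bounding the Profit of Every Policy

We spread the setup cost over the units of a batch so that, at the break-even rate, the product breaks even at every stock level. Let
$$V_j(i)=\sum_{l=1}^{i}r_j\Big(1-\frac l{b_j}\Big)^+,\qquad y_j=\min\Big\{1,\frac{I_j}{b_j}\Big\}.$$
The function $V_j$ is nondecreasing, and (1) gives $V_j(i)=K_j$ for all $i\ge q_j$. The *waste* of a delivery that raises $I_j$ from $i$ to $i'$ is
$$K_j-V_j(i')+V_j(i)\ \ge\ V_j(i)\ \ge\ 0.$$
Let $W(t)$ be the total waste up to time $t$.

**Lemma 2.2.** *Every policy satisfies*
$$\mathbb E\,\Pi(t)\le \mathbb E\int_0^t\sum_{j\in N}\Big[r_jy_j\big(\lambda_j(S_s)-\mu_j\big)-h_j(I_j-b_j)^+\Big]ds-\mathbb E\,W(t).\tag{3}$$
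*If every order for each product $j$ has size $q_j$ and is placed at position zero, then $W=0$ and the two sides differ by at most $\sum_jK_j$.*

*Proof.* Let $Z(t)$ be $\Pi(t)+\sum_jV_j(I_j)$ plus the setup costs of all outstanding orders. Then $Z(0)=0$ and $Z\ge\Pi$. Placing an order leaves $Z$ unchanged, and a delivery lowers it by its waste. A sale of $j$ occurs at rate $\lambda_j(S_s)$ and raises $Z$ by $r_j-r_j(1-I_j/b_j)^+=r_jy_j$. Between events, $Z$ falls at rate
$$\sum_jh_jI_j=\sum_j\big[r_jy_j\mu_j+h_j(I_j-b_j)^+\big].$$
Thus $\mathbb E\,Z(t)$ is the right side of (3). Under the last condition of the lemma, no delivery has waste, and product $j$ contributes at most $K_j$ to $Z-\Pi$. □

**Proposition 2.3.** $\mathrm{OPT}\le\mathrm{OPT}_f$.

*Proof.* The integrand in (3) is at most $\sum_{j\in S_s}r_j(\lambda_j(S_s)-\mu_j)^+$. Pruning $S_s$ shows that this is at most $\mathrm{OPT}_f$. □

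### 2.2 Turning an Assortment into a Policy

A *batch policy* on $S$ orders $Q_j\ge1$ units of $j\in S$ whenever the position of $j$ is zero. It orders nothing else and offers everything on hand. Define
$$\pi_j(Q,\lambda)=\frac{r_jQ-K_j-h_jQ(Q+1)/(2\lambda)}{L_j+Q/\lambda}.\tag{4}$$

**Lemma 2.4.** *Suppose that $0<\lambda\le\lambda_j(S)$ and $\pi_j(Q_j,\lambda)\ge0$. Under a batch policy on $S$, product $j$ earns a long-run average profit of at least $\pi_j(Q_j,\lambda)$.*

*Proof.* A cycle runs from one order of $j$ to the next. While $j$ is on hand, the offered set lies in $S$, so $j$ sells at rate at least $\lambda$. Given the past, each stock level therefore lasts at most $1/\lambda$ in expectation. Hence the conditional expected profit of a cycle is at least the numerator of (4), and its conditional expected length is at most the denominator.

Let $m$ be the expected number of cycles begun by time $t$. It is finite, since each completed cycle requires a customer. These cycles cover $[0,t]$, so summing conditional expectations gives $m(L_j+Q_j/\lambda)\ge t$. Their expected total profit is at least $m$ times the numerator, and at most $r_jQ_j$ of it is earned after $t$. □

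To choose the batch size, fix a product and a rate $\lambda\ge\mu$, and drop the subscript. Put
$$x=\frac{r\lambda}{h}\ge b,\qquad \sigma=\frac qb\in\Big(\frac12,1\Big],\qquad G_Q(x)=Q-\frac{Q(Q+1)}{2x}.$$
Then $\sigma x=\tau\lambda$, and the numerator of (4) is $r[G_Q(x)-G_q(b)]$. We will use the identity
$$G_q(x)-G_q(b)=\frac{q(q+1)(x-b)}{2xb}.\tag{5}$$

**Lemma 2.5.** *If $Q=\lfloor x\rfloor$, then $G_Q(x)-G_q(b)\ge\sigma(x-b)/2$.*

*Proof.* If $x<q+1$, then $Q=q$ and the claim follows from (5). Otherwise, note that
$$G_Q(x)-\frac{x-1}2=\frac{(x-Q)(Q+1-x)}{2x}\ge0.$$
Since $G_q(b)=q-\sigma(q+1)/2$ and $\sigma b=q$, we also have
$$\frac{x-1}2-G_q(b)-\frac{\sigma(x-b)}2=\frac{(1-\sigma)(x-q-1)}2\ge0.$$
Adding the two inequalities gives the claim. □

**Proposition 2.6.** *For every $\lambda\ge\mu$, some $Q\in\{\lfloor\tau\lambda\rfloor,\lceil\tau\lambda\rceil\}$ satisfies*
$$\pi(Q,\lambda)\ge\frac{r(\lambda-\mu)}{2(1+\kappa)}.$$

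*Proof.* It suffices to find a distribution on these two values with
$$\mathbb E\,Q\le\sigma x\qquad\text{and}\qquad \mathbb E\,G_Q(x)-G_q(b)\ge\frac{\sigma(x-b)}2 .$$
Indeed, the numerator of (4) then has mean at least $r\tau(\lambda-\mu)/2$, and the denominator has mean at most $L+\tau\le\tau(1+\kappa)$. One of the two ratios is at least the ratio of the means.

If $\lceil\sigma x\rceil>x$, then $\lfloor\sigma x\rfloor=\lfloor x\rfloor$. We choose this value and apply Lemma 2.5.

Otherwise, round $\sigma x$ randomly so that $\mathbb E\,Q=\sigma x$. Since $q\le\lfloor\sigma x\rfloor$ and $\lceil\sigma x\rceil\le x$,
$$\operatorname{Var}Q=(\sigma x-\lfloor\sigma x\rfloor)(\lceil\sigma x\rceil-\sigma x)\le\sigma(x-b)\cdot(1-\sigma)x .$$
Therefore
$$\mathbb E\,G_Q(x)-G_q(b)=\frac{\sigma(2-\sigma)(x-b)}2-\frac{\operatorname{Var}Q}{2x}\ge\frac{\sigma(x-b)}2 .\qquad\square$$

The upper bound and the policy together give our main result.

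**Theorem 2.7.** *Under any regular choice model,*
$$\frac{\mathrm{OPT}_f}{2(1+\kappa)}\le\mathrm{OPT}\le\mathrm{OPT}_f .$$
*Given a $\delta$-approximate solution of (2) and access to the purchase probabilities, one can compute in polynomial time a number $v\ge\frac{\delta}{2(1+\kappa)}\mathrm{OPT}$ and a batch policy that earns at least $v$.*

*Proof.* Prune the given solution to obtain $S$. Choose each $Q_j$ by Proposition 2.6 with $\lambda=\lambda_j(S)$, and let $v=\sum_{j\in S}\pi_j(Q_j,\lambda_j(S))$. By Lemma 2.4 the policy earns at least $v$, and
$$v\ge\frac{F(S)}{2(1+\kappa)}\ge\frac{\delta\,\mathrm{OPT}_f}{2(1+\kappa)}.$$
Proposition 2.3 completes the proof. □

The reduction also runs in the other direction. If all $K_j$ and $L_j$ are zero, then $f_j=h_j$ and $\pi_j(1,\lambda)=r_j\lambda-h_j$, so $\mathrm{OPT}=\mathrm{OPT}_f$. Every fixed cost instance with positive revenues and costs is thus a replenishment instance with the same choice model and the same value.

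Kunnumkal et al. (2009) give a polynomial-time $(1-\epsilon)$-approximation for the fixed cost problem under MNL, for each fixed $\epsilon>0$. Pan and Honhon (2012) solve the problem in polynomial time under the linear utility model. Feldman and Paul (2019) do so under the more general sequential flips model.

**Corollary 2.8.** *The replenishment problem has a polynomial-time $\frac{1-\epsilon}{2(1+\kappa)}$-approximation under MNL for each fixed $\epsilon>0$. It has a polynomial-time $\frac1{2(1+\kappa)}$-approximation under the linear utility and sequential flips models.*

When $\kappa$ is large, we can instead order on a fixed schedule. The next theorem, proved in Appendix A.1, gives a guarantee that does not involve the lead times.

**Theorem 2.9.** *Let $S$ be a nonempty pruned assortment, and let $R(S)=\sum_{j\in S}r_j\lambda_j(S)$. For any lead times, some policy that orders fixed quantities at fixed intervals earns at least*
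$$\frac{F(S)}{16\ln\big(32R(S)/F(S)\big)}.$$

## 3 The Space Constrained Replenishment Problem

Suppose now that a unit of product $j$ takes space $c_j>0$ and that the shelf has capacity $C$. Room must be reserved for units on order, since no customer may come before they arrive. We therefore require
$$\sum_jc_j\cdot(\text{position of }j)\le C\quad\text{at all times},$$
and we let $\mathrm{OPT}_c$ be the optimal profit under this constraint. We assume that $c_jq_j\le C$ for every $j$.

For a price of space $\theta\ge0$, consider the fixed cost problem
$$\Phi(\theta)=\max_{S\subseteq N}\sum_{j\in S}\Big[(r_j-\theta c_jL_j)^+\big(\lambda_j(S)-\mu_j\big)-\theta c_jq_j\Big].\tag{6}$$
Its solutions can be pruned in the same way as those of (2).

**Lemma 3.1.** *For every $\theta\ge0$, we have $\mathrm{OPT}_c\le\theta C+\Phi(\theta)$.*

*Proof.* Let $z_j=(\lambda_j(S_s)-\mu_j)^+$. We have $I_j\ge q_jy_j$. Each unit of $j$ sold by time $t$ has spent $L_j$ units of time on order, and $j$ sells at rate at least $y_jz_j$. Integrating the space constraint therefore gives
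$$\mathbb E\int_0^t\sum_{j\in S_s}c_jy_j(q_j+L_jz_j)\,ds\le Ct .$$
Combining this with (3),
$$\mathbb E\,\Pi(t)\le\theta Ct+\mathbb E\int_0^t\sum_{j\in S_s}y_j\big[(r_j-\theta c_jL_j)z_j-\theta c_jq_j\big]ds .$$
Every positive bracket equals the corresponding term of (6). Pruning $S_s$ shows that the integrand is at most $\Phi(\theta)$. □

We next show that a product can earn a fair share of its value within the space charged to it in (6).

**Lemma 3.2.** *Fix a product and a rate $\lambda=\mu+z$ with $z>0$. Let $\bar Q=q+\lfloor z\min\{L,\tau/2\}\rfloor$. Every integer $Q$ with $q\le Q\le\bar Q$ satisfies*
$$\pi(Q,\lambda)\ge\frac{rz}{4+6\kappa}\cdot\frac Q{\bar Q}.$$

*Proof.* We first show that $G_Q(x)-G_q(b)\ge Q(x-b)/(2x)$. For $Q=q$, this follows from (5) and $b<q+1$. If $Q>q$, then $\tau z\ge2$, so $Q+1\le q+\tau z=\sigma x\le x$. Hence
$$G_Q(x)-\frac{Q(x-b)}{2x}=\frac Q2\Big(1-\frac{Q+1-b}x\Big)\ge\frac{Qb}{2(Q+1)}\ge\frac{qb}{2(q+1)}\ge G_q(b).$$
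The last step uses $\frac b{q+1}+\frac{q+1}b\ge2$. Substituting in (4) gives
$$\pi(Q,\lambda)\ge\frac{rz}2\cdot\frac Q{Q+\lambda L}.$$

Now $\mu L\le\kappa q\le\kappa\bar Q$. Also $z\min\{L,\tau/2\}\le\bar Q$, so $zL\le(1+2\kappa)\bar Q$. Thus $Q+\lambda L\le(2+3\kappa)\bar Q$. □

**Theorem 3.3.** *Suppose that the choice model is regular and that $c_jq_j\le C$ for all $j$. For $0<\epsilon<1$, using $O(\epsilon^{-1}\log 2n)$ calls to a $\delta$-approximation algorithm for the fixed cost problem, one can compute a feasible batch policy that earns at least $\frac{(1-\epsilon)\delta}{12+18\kappa}\mathrm{OPT}_c$.*

*Proof.* We first choose $\theta$. Let $\bar z_j=(\lambda_j(\{j\})-\mu_j)^+$ and
$$\theta_0=\max_j\frac{r_j\bar z_j}{c_j(q_j+L_j\bar z_j)+C/2}.$$
If $\theta_0=0$, then $\mathrm{OPT}_c=0$ by Proposition 2.3. Otherwise, some single product has value $\theta_0C/2$ in (6) at $\theta=\theta_0$. For $\theta\ge\theta_0$, no term of (6) exceeds $\theta_0C/2$. Hence $\Phi(\theta)<\theta C/2$ whenever $\theta>n\theta_0$.

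For each $\theta=\theta_0(1+\epsilon)^i\le n\theta_0$ with $i\ge0$, take the better of the algorithm's solution of (6) and the best single product. Fix the largest such $\theta$ for which this solution has value at least $\theta C/2$, and prune the solution to obtain $S$. At $\theta'=(1+\epsilon)\theta$ we have $\Phi(\theta')\le\theta'C/(2\delta)$. Lemma 3.1 gives
$$\mathrm{OPT}_c\le\frac{3(1+\epsilon)}\delta\cdot\frac{\theta C}2.\tag{7}$$

For $j\in S$, let $z_j=\lambda_j(S)-\mu_j$ and $w_j=c_j(q_j+L_jz_j)$, and define $\bar Q_j$ as in Lemma 3.2. Then $c_j\bar Q_j\le w_j$, $r_jz_j>\theta w_j$, and $\sum_{j\in S}r_jz_j\ge\theta C/2$. We choose products and batch sizes by the first case that applies.

- If $\sum_{j\in S}w_j\le C$, keep all of $S$, with $Q_j=\bar Q_j$.
- If some $w_j>C/2$, keep only $j$, with $Q_j=\min\{\bar Q_j,\lfloor C/c_j\rfloor\}\ge q_j$. Since $\lfloor C/c_j\rfloor\ge C/(2c_j)$, we have $Q_j/\bar Q_j\ge C/(2w_j)$.
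- Otherwise, add products of $S$, with $Q_j=\bar Q_j$, until the sum of their $w_j$ first exceeds $C/2$.

In each case the kept products satisfy $\sum c_jQ_j\le C$ and $\sum r_jz_jQ_j/\bar Q_j\ge\theta C/2$. The batch policy is therefore feasible. By Lemmas 2.4 and 3.2, it earns at least $\frac{\theta C/2}{4+6\kappa}$. Comparing with (7) proves the theorem. □

## 4 Optimality of the Reduction

We return to the problem without a space constraint. An algorithm is given $\Lambda$ and all margins, costs and lead times. It learns about the choice model through two kinds of query.

- A *probability query* returns $(\lambda_j(S))_{j\in S}$ for a chosen set $S$.
- A *fixed cost query* returns a maximizer of $\sum_{j\in S}(r'_j\lambda_j(S)-f'_j)$, for any chosen $r'\ge0$ and real $f'$. The algorithm does not control ties.

We build a base instance and a random planted instance that these queries cannot tell apart. In both, loyal customers let each product break even, and all profit comes from a thin stream of extra demand. By Lemma 2.2, an extra sale is worth the whole margin when the shelf is full, and about half of it on average while a batch sells down. In the planted instance, the retailer can steer the extra demand to full shelves. In the base instance she cannot, and she also loses it while waiting for deliveries.

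### 4.1 The Instances

Fix $\kappa\ge0$ and an integer $q\ge10$. Set
$$\eta=\frac1q,\qquad \alpha=\frac{1+\eta}{2(1+\kappa)},\qquad D=\Big\lceil\frac{4(1+\kappa)q}\eta\Big\rceil,\qquad \rho=\frac\eta{12D}.$$
Choose an integer $M$ such that $\rho M$ is an integer, $\rho M\ge1/\eta$ and $M^\eta\ge4(D/\rho)^2$. These quantities are constants. Let $k$ be a large multiple of $q$, and set $\ell=\eta k$ and $n=kDM$. Finally, let
$$B=\Big\lceil\frac{\max\{8nq,\ 2(1+\kappa)D^2\}}\eta\Big\rceil,\qquad \nu=\frac\eta{6kq\lceil e^{2\kappa q}\rceil}.$$

The products form $k$ *chains*. Each chain has $D$ *groups*, of depths $1,\dots,D$, and each group has $M$ products. A product $j$ in chain $g$ at depth $d$ has
$$\mu_j=\mu_{g,d}=B^{(g-1)D+d},\qquad r_j=1,\qquad K_j=\frac{q-1}2,\qquad h_j=\frac{\mu_j}q,\qquad L_j=\frac{\kappa q}{\mu_j}.$$
These values agree with (1), with $q_j=b_j=q$ and $L_j/\tau_j=\kappa$. For $j\in S$, the demand rates have the form
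$$\lambda_j(S)=\mu_j+\nu e_j(S),\qquad 0\le e_j(S)\le1,\qquad \sum_{j\in S}e_j(S)\le k.\tag{8}$$
We take $\Lambda=2\sum_j\mu_j$, so these rates define valid purchase probabilities.

A *word* is a set consisting of one product from each chain. The following lemma is proved in Appendix A.2.

**Lemma 4.1.** *For large $k$, there is a family $\mathcal X$ of words with two properties.*

1. *Distinct words of $\mathcal X$ share at most $\ell$ products.*
2. *However one marks $\rho M$ products in each chain, some word of $\mathcal X$ consists of marked products.*

Call $S$ *admissible* if $|S\setminus X|\le\ell$ for some $X\in\mathcal X$. In each chain that meets $S$, the *leader* of $S$ is the deepest member of $S$, with ties broken by a fixed order.

In the **base instance**, $e_j(S)=1$ if $S$ is admissible and $j$ is a leader of $S$. Otherwise $e_j(S)=0$.

For the **planted instance**, form a set $T$ by choosing one product from each group, uniformly and independently. We change the base instance only on inadmissible sets $S\subseteq T$. For these, we put $e_j(S)=1-\eta$ for each leader $j$.

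Both models are regular. Deleting other products preserves admissibility, containment in $T$, and the property that $j$ is a leader.

### 4.2 Comparing the Optimal Profits

We write $\langle Y\rangle=\frac1t\mathbb E\int_0^tY\,ds$, and all fractions of time are meant in this sense. Terms written $o(1)$ vanish as $t\to\infty$.

Call a product *full* if its stock is $q$. Given one product of each depth in a chain, the *cascade policy* offers everything on hand. It orders $q$ units of a product whenever that product's position is zero and no shallower product of the chain is full. Orders are considered in increasing order of depth.

**Lemma 4.2.** *Under any rates of the form (8), the cascade policy gives the chain a full leader for a fraction at least $1-2\eta-o(1)$ of the time.*

*Proof.* Index the products and their rates $\mu_d$ by depth. A cycle of product $d$ runs from an order until that batch sells out. From any point in a cycle, its expected remaining length is at most $(1+\kappa)q/\mu_d$.

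Call $d$ *late* when it is in a cycle while a shallower product is full. No shallower product was full when the cycle began, so one of them has received a delivery since then. A product $d'$ receives at most $1+2\mu_{d'}t/q$ deliveries by time $t$ in expectation. Hence $d$ is late for a fraction at most $2(1+\kappa)D/B+o(1)$ of the time. Summed over $d$, these fractions are at most $\eta+o(1)$.

Let $p$ be the fraction of time at which no product of the chain is full. At such times every product is in a cycle, so $d$ begins at least $pt\mu_d/((1+\kappa)q)$ cycles in expectation. In each cycle, it is full for an expected time of at least $1/(2\mu_d)$. Thus $d$ is full for a fraction at least $p/(2(1+\kappa)q)-o(1)$ of the time. At any time, all full products except the shallowest are late. Summing over $d$ gives
$$\frac{Dp}{2(1+\kappa)q}\le1+\eta+o(1),$$
and so $p\le\eta+o(1)$. When some product is full and none is late, the full product is the leader. □

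The next lemma shows that a profitable policy cannot keep any one product well stocked. Call a time *bad* if some product on hand is not offered or some stock exceeds $q$.

**Lemma 4.3.** *Under any rates of the form (8), consider a policy and a horizon $t$ with $\mathbb E\,\Pi(t)\ge0$.*

1. *The fraction of bad time is at most $\eta$.*
2. *Let $J$ be a product of chain $g$ that is selected using the past, and suppose that the selection changes at most $m$ times in expectation by time $t$. Then*
$$\langle y_J\rangle\le\alpha+\eta+\frac{2q(m+1)}{\mu_{g,1}\,t}.$$

*Proof.* The positive terms of the integrand in (3) sum to at most $\nu k$. At a bad time, some term is at most $-1/q$. Since $\mathbb E\,\Pi(t)\ge0$, the bad fraction is at most $\nu kq\le\eta$. For the same reason, $\mathbb E\,W(t)\le\nu kt$.

Call an order *clean* if it is placed at position zero, and *dirty* otherwise. After a dirty order for $j$, the conditional probability that no unit of $j$ sells during the lead time is at least $e^{-2\mu_jL_j}=e^{-2\kappa q}$. In that event the delivery finds stock on hand, and its waste is at least $V_j(1)\ge1/2$. The expected number of dirty deliveries by time $t$ is therefore at most $2\nu ke^{2\kappa q}t$.

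Define
$$\psi_j(i)=\frac1{\mu_j}\sum_{l=1}^{\min\{i,q\}}\Big(\frac lq-\alpha\Big).$$
This function is convex on $\{0,\dots,q\}$, with $\psi_j(0)=0$ and $\psi_j(q)=\alpha L_j$. Hence $\psi_j\le\alpha L_j$. While a clean order for $j$ is outstanding, $I_j=0$, and we let $\Psi_j$ be $\alpha$ times the age of that order. At all other times, let $\Psi_j=\psi_j(I_j)$. Then $|\Psi_j|\le q/\mu_j$.

Consider $y_j$ plus the drift of $\Psi_j$ due to sales and aging.

- If $I_j=0$, this sum is at most $\alpha$.
- If $1\le I_j\le q$ and $j$ is offered, it equals $y_j-(y_j-\alpha)\lambda_j(S_s)/\mu_j\le\alpha+\nu$.
- Otherwise the time is bad, the drift is zero, and the sum is at most $1$.

Placing an order does not change $\Psi_j$. A clean delivery does not increase it, and a dirty delivery increases it by at most $2q$. A change of $J$ moves $\Psi_J$ by at most $2q/\mu_{g,1}$. Adding up the expected increments of $\Psi_J$ over $[0,t]$ gives
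$$\langle y_J\rangle\le\alpha+\nu+\nu kq+4\nu kqe^{2\kappa q}+\frac{2q(m+1)}{\mu_{g,1}\,t}.$$
The three terms containing $\nu$ sum to at most $\eta$. □

**Proposition 4.4.** *The optimal profit is at least $\nu k(1-3\eta)$ in every planted instance, and at most $\nu k(\alpha+8\eta)$ in the base instance.*

*Proof.* In a planted instance, stock only $T$ and run the cascade policy in every chain. Every leader then has $e_j\ge1-\eta$. By Lemma 4.2 and the second statement of Lemma 2.2, the long-run profit is at least $\nu k(1-\eta)(1-2\eta)\ge\nu k(1-3\eta)$.

In the base instance, take any policy and any horizon with $\mathbb E\,\Pi(t)\ge0$. By (3),
$$\frac{\mathbb E\,\Pi(t)}t\le\nu\Big\langle\sum_{j\in S_s}y_je_j(S_s)\Big\rangle.\tag{9}$$
Let $A_g$ be the set of on-hand products in chains $1,\dots,g-1$. If $|A_g|>3\ell$, then at most one $X\in\mathcal X$ satisfies $|A_g\setminus X|\le\ell$, because two such words would share more than $\ell$ products. If $|A_g|>3\ell$ and this word exists, let $J_g$ be its product in chain $g$. Otherwise let $J_g$ be a fixed product of that chain.

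Consider a time that is not bad, so that $S_s$ is the set of all products on hand. If $S_s$ is inadmissible, the sum in (9) is zero. Otherwise, take $X\in\mathcal X$ with $|S_s\setminus X|\le\ell$. At most $\ell$ leaders lie outside $X$, and at most $3\ell+1$ lie in chains with $|A_g|\le3\ell$. Every other leader is the product $J_g$ of its chain. The sum in (9) is therefore at most $4\ell+1+\sum_gy_{J_g}$.

The product $J_g$ changes only when a product of an earlier chain goes into or out of stock. Each such product sells at rate at most $2\mu_{g,1}/B$, and each stockout requires a sale. Hence $J_g$ changes at most $n+4n\mu_{g,1}t/B$ times in expectation. Lemma 4.3 gives
$$\langle y_{J_g}\rangle\le\alpha+\eta+\frac{8nq}B+o(1)\le\alpha+2\eta+o(1).$$
Bad times add at most $\eta k$ to the average in (9). That average is thus at most
$$\eta k+4\ell+1+k(\alpha+2\eta)+o(1)\le k(\alpha+8\eta)+o(1).\qquad\square$$

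### 4.3 Hiding the Planted Set

Fix a tie-breaking rule for the base instance. In a planted instance, let the solver return the base answer whenever that answer is optimal.

**Proposition 4.5.** *Any fixed query has the same answer in the base and planted instances with probability at least $1-2^{-\ell}$.*

*Proof.* A probability query at $S$ can differ only if $|S|>\ell$ and $S\subseteq T$. This has probability at most $M^{-\ell}$.

For a fixed cost query, put $\beta_j=r'_j\mu_j-f'_j$ and $\gamma_j=r'_j\nu\ge0$. The objective is $\sum_{j\in S}(\beta_j+\gamma_je_j(S))$. Let $O$ be its maximum in the base instance.

In each group, call *heavy* the $\rho M$ products with the largest $\beta_j$ and the $\rho M$ products with the largest $\beta_j+\gamma_j$. Call the others *light*. The number of heavy products in $T$ is a sum of independent indicators with mean at most $2\rho kD=\ell/6$. It exceeds $\ell$ with probability at most $(e/6)^\ell\le2^{-\ell}$. Assume that it does not.

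Planting lowers the value of no set. It is therefore enough to show that each inadmissible $S\subseteq T$ has planted value at most $O$. Let $\beta(S)=\sum_{j\in S}\beta_j$, let $\Gamma$ be the sum of $\gamma_j$ over the leaders of $S$, and let $u$ be the sum of $\beta_j^+$ over the light members of $S$. We prove two inequalities.

First, delete the light members of $S$ that are not leaders. This lowers $\beta(S)+\Gamma$ by at most $u$. In each chain with a light leader, mark the $\rho M$ products of the leader's group with the largest $\beta_j+\gamma_j$. Mark $\rho M$ arbitrary products in each other chain, and take a marked word $X\in\mathcal X$. Replace each light leader by the product of $X$ in its chain. The replacement has the same depth, and $S$ has at most one product per group, so the replacement is again a leader. The new set has at most $\ell$ products outside $X$, so it is admissible. Hence
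$$\beta(S)+\Gamma\le O+u.\tag{10}$$

Second, offering all products with $\beta_j>0$ shows that $O\ge\sum_{j\in N}\beta_j^+$. The group of each light $j\in S$ contains $\rho M$ products $i\notin S$ with $\beta_i\ge\beta_j$, and these groups are distinct. Hence
$$\beta(S)\le O-\rho Mu\le O-u/\eta.\tag{11}$$

The planted value of $S$ is $\beta(S)+(1-\eta)\Gamma$. Adding $1-\eta$ times (10) to $\eta$ times (11) shows that it is at most $O$. □

We say that an algorithm *certifies the factor $a$* if, on every instance and with probability at least $2/3$, it outputs a number $v$ with $a\cdot\mathrm{OPT}\le v\le\mathrm{OPT}$. We use this definition because, over an infinite horizon, a policy could learn the entire choice model from its own sales at no long-run cost.

**Theorem 4.6.** *Fix $\kappa\ge0$, and consider instances with regular choice models and normalized lead time $\kappa$. One fixed cost query and two probability queries suffice to certify the factor $\frac1{2(1+\kappa)}$. Certifying any larger constant factor requires $2^{\Omega(n)}$ queries.*

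*Proof.* The first statement is Theorem 2.7, with one probability query before pruning and one after.

Given $a>\frac1{2(1+\kappa)}$, choose $q$ so large that $\alpha+8\eta<a(1-3\eta)$. Suppose that an algorithm certifies $a$ with at most $2^\ell/4$ queries. Fix its random choices, and apply Proposition 4.5 to each query that it makes on the base instance. With probability at least $3/4$, it behaves identically on the planted instance.

On the base instance it outputs $v\le\nu k(\alpha+8\eta)$ with probability at least $2/3$. It therefore does so on some planted instance with probability at least $5/12$. By Proposition 4.4, this output is below $a\cdot\mathrm{OPT}$ there, a contradiction. Finally, $\ell=\eta n/(DM)=\Omega(n)$. □

A single chain also determines the value of changing the assortment over time.

**Corollary 4.7.** *With zero lead times and any regular choice model, some policy that offers the same assortment at all times earns at least $\mathrm{OPT}/2$. The constant $1/2$ cannot be improved, even for RUM models.*

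*Proof.* With zero lead times, the policy of Theorem 2.7 always offers $S$, which proves the first statement.

For the second, define the product data as in Section 4.1 with $\kappa=0$ and $k=M=1$. Customers who consider only product $d$ arrive at rate $\mu_{1,d}$. Customers with the preference list $D,D-1,\dots,1$ arrive at rate $\nu$. This is a RUM model of the form (8), in which the leader always receives the extra demand. By Lemmas 2.2 and 4.2, the cascade policy earns at least $\nu(1-2\eta)$. A constant assortment has a constant leader, so (3) and Lemma 4.3 bound its profit by $\nu(\alpha+\eta)$. The ratio of these bounds tends to $1/2$ as $q\to\infty$. □

## 5 Conclusion

When each fixed cost equals the product's margin times its break-even demand rate, the static fixed cost problem determines the optimal replenishment profit to within a factor of $2(1+\kappa)$. Any algorithm for the static problem therefore gives an inventory policy with a guarantee on net profit. Over all regular choice models, no efficient black-box method certifies a better constant.

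Three questions remain. Our query lower bound uses the freedom of regular models, so a better reduction may exist for RUM models. By Corollary 4.7, with zero lead times it would have to vary the assortment over time. The constant in Theorem 3.3 is not known to be tight. Finally, our accounting treats each product's setup cost separately, and it does not cover setup costs shared among products.

## A Proofs

### A.1 Proof of Theorem 2.9

Let $a=2\ln(32R(S)/F(S))$. Since $R(S)\ge F(S)$, we have $e^{-a/2}\le1/32$. Fix $j\in S$, drop the subscript, and put $\lambda=\lambda_j(S)$, $H=r/h$ and $x=\lambda H$. We order $Q=\lfloor x\rfloor$ units every $aH$ units of time and offer everything on hand. Deliveries are equally spaced, whatever the lead time.

Sell the batches in order of arrival. Let $U_i$ be the time that batch $i$ waits on the shelf for earlier batches to sell out, and let $Y_i$ be the further time needed to sell it. The sales rate is at least $\lambda$ while stock is on hand. Given the history up to the start of $Y_i$, the expectation of $e^{Y_i/(2H)}$ is therefore at most
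$$\Big(1-\frac1{2x}\Big)^{-Q}\le\Big(1-\frac Q{2x}\Big)^{-1}\le2.$$

The recursion $U_{i+1}=(U_i+Y_i-aH)^+$ gives
$$U_{i+1}=\max_{1\le m\le i}\Big(\sum_{l=i-m+1}^i(Y_l-aH)\Big)^+.$$
We bound the maximum by a sum and use $w^+\le He^{w/(2H)}$. This yields
$$\mathbb E\,U_{i+1}\le H\sum_{m\ge1}\big(2e^{-a/2}\big)^m\le4He^{-a/2}.$$
The same estimate bounds $\mathbb E\,e^{(U_i+Y_i)/(2H)}$ uniformly in $i$. The expected number of unsold units at time $t$ is therefore bounded, and we may compute long-run profit batch by batch.

By Lemma 2.5 and $\sigma>1/2$, batch $i$ has expected profit at least $r(x-b)/4-hQ\,\mathbb E\,U_i$. Here $x-b=(\lambda-\mu)H$ and $hQ\le r\lambda$. Dividing by $aH$, the product earns at least
$$\frac1a\Big(\frac{r(\lambda-\mu)}4-4r\lambda e^{-a/2}\Big)$$
per unit of time. Summing over $S$ gives
$$\frac1a\Big(\frac{F(S)}4-4R(S)e^{-a/2}\Big)=\frac{F(S)}{8a}.\qquad\square$$

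### A.2 Proof of Lemma 4.1

Draw $n(D/\rho)^k$ words independently and uniformly. For a given marking, a random word consists of marked products with probability $(\rho/D)^k$. All the words miss this marking with probability at most $e^{-n}$. There are at most $2^n$ markings, so the second property fails with probability at most $(2/e)^n$.

Two random words share at least $\ell$ products with probability at most $2^kM^{-\ell}$. By the choice of $M$, the first property fails with probability at most
$$n^2(D/\rho)^{2k}\,2^kM^{-\eta k}\le n^22^{-k}.$$
Since $n=kDM$, both failure probabilities tend to zero as $k$ grows. □
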